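# One Pipelined Tree for Semi-Honest Multi-Party k-Means Clustering

Claude

*Autonomous unpublished manuscript*

***Abstract*—Yu, Lee, Chang and Zhan gave private parallel algorithms for one k-means iteration on $n$ points in $m$ dimensions. They take $O(nk)$ time when each of $m$ parties holds one attribute, and $O(m(k+\log(n/k)))$ time when each of $n$ parties holds one point. We derive both bounds from one short protocol, and sharpen the second to $O(mk+\log n)$. As in their model, $n\ge m,k$, the parties are semi-honest and do not collude, homomorphic encryption has unit cost, and coordinates have constant bit length. Centers are rounded to that length. If Paillier encryption is semantically secure, no party learns more than follows from its own data and the announced results.**

## I. Introduction

Organizations that hold different parts of a data set often wish to cluster it without showing the parts to one another. The usual method is the k-means algorithm [8], which alternately assigns points to their nearest centers and moves each center to the mean of its points. The data is *vertically partitioned* if the parties hold different attributes, and *horizontally partitioned* if they hold different points.

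Private versions were given by Vaidya and Clifton [13] and Doganay et al. [2] for vertical partitions, and by Jha et al. [6] for horizontal ones. Bunn and Ostrovsky [1] treated two parties, with a secure division for the means. Samanthula et al. [10] run k-means between one server holding ciphertexts and another holding the key. See [5] for a survey.

Yu, Lee, Chang and Zhan [14] studied the parallel time of the problem. Their vertical algorithm uses one key per party and a round robin schedule, obtained by decomposing the complete graph into perfect matchings. Their horizontal algorithm adds zero-sum masks, two edge-disjoint trees, and a two-phase scheme on groups of about $k$ parties. These schedules avoid paying the depth of a tree once for every sum.

Pipelining avoids that cost directly, because all sums can follow one another up the same tree. We give the secret key to the leaves of the tree, which receive nothing during the summation. Each inner node then works with one leaf to turn sums into results. The two partition models differ only in the last operation, a minimum in one case and a quotient in the other.

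Our results are as follows. They hold for non-colluding semi-honest parties in the unit-cost, constant-precision model of Section II.

- For vertically partitioned data, an iteration takes $O(nk)$ time and reveals only the assignment and the decision to stop.
- For horizontally partitioned data, an iteration takes $O(mk+\log n)$ time and reveals only the rounded new centers.

The ingredients are known. The pipelined binary tree is a standard method for vector reduction (see [11]). Extracting an encrypted bit by additive masking is due to Schoenmakers and Tuyls [12]; we use essentially the two-party form of [9], which was applied to k-means in [10]. Partner pairs, keeping the key at a leaf, and padding a point with zeros all occur in [14]. Our contribution is their combination into one argument for both bounds. We use no lemma of [14] and no black-box secure comparison.

Section II fixes the model and gives two primitives. Section III combines them and proves the theorems. Section IV concludes.

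## II. Preliminaries

### A. k-means clustering algorithm

The points are $X_1,\dots,X_n$ and the current centers are $C_1,\dots,C_k$. We assume $n\ge m\ge2$ and $n\ge k$. All time bounds refer to one iteration, as in [14].

**Algorithm 1: one iteration of k-means.**

1) Assign each point to its nearest center, breaking ties by smallest index.
2) Let $C'_j$ be the mean of cluster $j$, or $C_j$ if that cluster is empty.
3) Stop if $\sum_j\|C'_j-C_j\|^2$ is below a public threshold. Otherwise continue with the new centers.

After scaling, coordinates are integers in $[0,2^b)$, and means are rounded down. We treat $b$ as a constant, as [14, footnotes 2 and 6] does with the length of a package. We do not treat $\log m$ or $\log n$ as constants. Growing $b$ and exact means are discussed after the theorems.

### B. Communication model

The parties work in parallel, and every two of them share a private channel. In one time unit a party may send, receive or broadcast one package, and a broadcast occupies everybody. A package holds a number, a key or a ciphertext. Arithmetic, key generation, encryption and decryption also cost one unit. Our bounds count both computation and communication.

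The parties follow the protocol and do not collude. A protocol is *private* if each party's view can be efficiently simulated from its own input and the announced results, up to computational indistinguishability [4]. All sizes, and the number of iterations, are polynomial in the security parameter $\sigma$.

### C. Homomorphic encryption

We use Paillier's scheme [7], whose plaintexts are the residues modulo a product $N$ of two large odd primes. Write $[x]$ for an encryption of $x$. We need three properties.

- From $[x]$, $[y]$ and a known $a$, anyone can form $[x+y]$ and $[ax]$.
- Anyone can *refresh* $[x]$ by adding a new $[0]$. The result is distributed exactly as a new encryption of $x$.
- The scheme is semantically secure under the decisional composite residuosity assumption, which we adopt throughout.

Every ciphertext is refreshed before it is sent. When working with $\ell$-bit sums, we take $N>2^{\ell+\sigma+1}$.

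### D. Pipelined summation

Arrange $p\ge2$ parties in a binary tree, with $P_{\lfloor i/2\rfloor}$ the parent of $P_i$. Put $h=\lfloor p/2\rfloor$. Then $P_1,\dots,P_h$ are the *inner parties*, and the remaining $p-h\ge h$ parties are *leaves*. The depth of $P_i$ is $d_i=\lfloor\log_2 i\rfloor$, and the largest depth is $D=d_p$.

Suppose that each party has a list of $L$ numbers.

**Pipelined summation.** For $t=1,\dots,L$, party $P_i$ does the following in round $t+D-d_i$.

1) It encrypts its $t$-th number and adds the $t$-th ciphertexts of its children, if it has any.
2) It sends the result to its parent, or keeps it if $i=1$.

The children sent their $t$-th ciphertexts one round earlier, so Step 1 is possible. By induction, the result encrypts the sum of the $t$-th numbers over the subtree of $P_i$. The root finishes in round $L+D$.

Each round needs $O(1)$ computation per party. Its messages fit into four time units, one for each choice of the parities of $i$ and $d_i$ for the sender $P_i$. Within one unit, senders and receivers have depths of opposite parity, and no two siblings send. Hence nobody takes part in two transfers at once. □

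*Lemma 1:* In time $O(L+\log p)$, party $P_1$ obtains encryptions of the $L$ entrywise sums. Only ciphertexts are sent, and no leaf receives any.

### E. Secure halving

Suppose that party $A$ holds $[x]$, where $0\le x\le2^\ell$, and party $B$ holds the secret key.

**Secure halving.**

1) $A$ draws $r$ uniformly from $\{0,\dots,2^{\ell+\sigma}-1\}$ and sends $[x+r]$.
2) $B$ decrypts and returns $[e]$, where $e=(x+r)\bmod2$.
3) $A$ takes $[e]$ if $r$ is even and $[1-e]$ if $r$ is odd. This is $[x\bmod2]$.
4) $A$ forms $[x-(x\bmod2)]$ and multiplies it by the inverse of $2$ modulo $N$. This is $[\lfloor x/2\rfloor]$.

The steps are always correct, because $x+r<N$. The only number that $B$ sees is $x+r$. Its statistical distance from $r$ is $x/2^{\ell+\sigma}\le2^{-\sigma}$.

Repeating this $\ell$ times gives $A$ the encrypted bits of an $\ell$-bit number. For bits $a$ and $a'$ we have
$$a\wedge a'=\lfloor(a+a')/2\rfloor,\qquad \neg a=1-a .$$
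So halving also evaluates any Boolean circuit, gate by gate. The *size* of a circuit counts its input bits, gates and output bits. □

*Lemma 2:* Suppose that $A$ holds encryptions of $\ell$-bit numbers whose bits are the inputs of a public circuit of size $g$. With $O(g)$ halvings and in time $O(g)$, $A$ obtains encryptions of the output bits.

## III. Parallel Privacy-Preserving k-Means Algorithms

Both partition models reduce to the following task. There are $p\ge2$ parties and $q$ *jobs*. For each job, every party contributes a list of $w$ nonnegative integers, and the $w$ entrywise sums are less than $2^\ell$. The *result* of the job consists of $u$ bits, computed from these sums by a public circuit of size at most $g$.

**Algorithm 2: sum and evaluate.**

1) The leaf $P_p$ generates a key pair and broadcasts the public key. The secret key is passed among the leaves, the number of holders doubling at each step until all leaves have it.
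2) The parties apply Lemma 1 to the concatenation of their $q$ lists.
3) $P_1$ deals the jobs cyclically to the inner parties, giving each the $w$ encrypted sums of each of its jobs.
4) Simultaneously for all $i\le h$, the pair $A=P_i$, $B=P_{h+i}$ applies Lemma 2 to its jobs. $A$ sends the encrypted results to $B$, who decrypts them.
5) The leaves broadcast the results, one after another.

Correctness follows from Lemmas 1 and 2. The five steps take time
$$O(\log p),\quad O(qw+\log p),\quad O(qw),\quad O(\lceil q/p\rceil g),\quad O(qu).$$
For Step 4 we use that the pairs are disjoint and that $h\ge p/3$.

For privacy, note that the pattern of messages is independent of the data. There are two kinds of parties to simulate.

*An inner party* receives the public key, the results, and refreshed ciphertexts. Fix the inputs, all masks $r$, and this party's own coins. The ciphertexts it receives are then independent encryptions of fixed integers, under a key that it does not hold. By semantic security, a simulator may replace all of them by encryptions of $0$.

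*A leaf* receives the keys, the results, and refreshed encryptions of result bits and of numbers $x+r$. Each $x$ is determined by the inputs, and each $r$ is drawn independently. A simulator generates the keys, encrypts the known result bits, and encrypts $r$ in place of $x+r$. This changes the view by statistical distance at most $2^{-\sigma}$ per halving, which is negligible in total. □

*Lemma 3:* The results of all $q$ jobs can be announced privately in time
$$O\big(q(w+u)+\log p+\lceil q/p\rceil\,g\big).$$

Each call below uses a new key pair. A party's contributions are always determined by its own input and earlier results. Simulating the calls one after another therefore shows that an entire run of k-means is private.

### A. Vertically partitioned data

There are $m$ parties, and $P_i$ knows the $i$-th coordinates $X_{si}$ and $C_{ji}$ of all points and centers. The other coordinates, and the distances from points to centers, are to be protected.

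**Algorithm 3: one iteration on vertically partitioned data.**

1) Apply Lemma 3 with one job for each point $X_s$. Party $P_i$ contributes the $k$ numbers $(X_{si}-C_{ji})^2$. The circuit marks the first smallest sum.
2) Each $P_i$ computes its coordinates $C'_{ji}$ from its own data and the announced assignment.
3) Apply Lemma 3 with a single job. Party $P_i$ contributes $\sum_j(C'_{ji}-C_{ji})^2$. The circuit compares the sum with the threshold.

The sums in Step 1 are the squared distances $\|X_s-C_j\|^2$, so the assignment is correct. They have $\ell=2b+\lceil\log_2m\rceil$ bits. The circuit finds their minimum by $k-1$ comparisons and selections, and then scans for the first sum equal to it. A schoolbook comparison or selection has size $O(\ell)$, so $g=O(k\log m)$.

With $p=m$, $q=n$ and $w=u=k$, Step 1 takes time
$$O\big(nk+\log m+\lceil n/m\rceil\,k\log m\big)=O(nk),$$
since $n\ge m$. Step 2 takes $O(n+k)$ time. Step 3 involves one sum of $O(\log(mk))$ bits and takes $O(k+\log(mk))$ time. □

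*Theorem 3.1:* In the model of Section II, an iteration of k-means on data partitioned vertically among $m$ parties takes $O(nk)$ time. Each party obtains its own coordinates of the rounded new centers. It learns nothing beyond what follows from its input, the assignment and the decision to stop.

*More discussions:* The outcomes of the individual comparisons stay encrypted, so the extra permutation step of [14] is unnecessary.

If $p\ge2$ parties hold at most $\nu$ attributes each, every party first adds up its own terms. Since $\log m\le m\le p\nu$, the time is $O(nk\nu)$, as in [14].

For growing $b$, the calculation above gives $O(nk(1+b/m))$. The dependence on $b$ arises only because we implement comparison ourselves, whereas [14] takes it as a unit-cost primitive. Given such a primitive, Lemma 1 alone yields $O(nk)$ for every $b$: the root obtains all the encrypted distances and makes $n(k-1)$ comparisons with one leaf. The privacy then depends on the primitive.

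### B. Horizontally partitioned data

There are $n$ parties. Party $P_i$ knows $X_i$, and the centers are public. The points, their assignments and the cluster sizes are to be protected.

**Algorithm 4: one iteration on horizontally partitioned data.**

1) Each party finds the center nearest to its own point.
2) Apply Lemma 3 with one job for each cluster $j$ and coordinate $t$. Party $P_i$ contributes $(X_{it},1)$ if its point lies in cluster $j$, and $(0,0)$ otherwise. From the sums $(S_{jt},y_j)$, the circuit computes $\lfloor S_{jt}/y_j\rfloor$, or $C_{jt}$ if $y_j=0$.
3) Each party performs the stopping test on the announced centers.

Here $y_j$ is the size of cluster $j$ and $S_{jt}$ is its sum in coordinate $t$, so the result is $C'_{jt}$. Steps 1 and 3 are local and take $O(mk)$ time.

The sums have $\ell=b+\lceil\log_2n\rceil$ bits. The quotient is less than $2^b$, so long division needs only $b$ stages, each a comparison and a conditional subtraction of size $O(\ell)$. Thus $g=O(\log n)$.

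With $p=n$, $q=mk$, $w=2$ and $u=b$, Step 2 takes time
$$O\big(mk+\log n+\lceil mk/n\rceil\log n\big)=O(mk+\log n).$$
Finally, $\log n=\log k+\log(n/k)\le k+\log(n/k)$. □

*Theorem 3.2:* In the model of Section II, an iteration of k-means on data partitioned horizontally among $n$ parties takes $O(mk+\log n)$ time, and hence $O(m(k+\log(n/k)))$ time. Each party learns nothing beyond what follows from its input and the rounded new centers.

*More discussions:* The same time bound holds for exact means and every $b$. Here Lemma 1 is followed directly by a modular form of the multiplicative blinding of [14].

We use rational reconstruction [3]. If $0\le S\le U$, $0<y\le V$, $\gcd(y,N)=1$ and $N>2UV$, then the fraction $S/y$ is recovered from $Sy^{-1}\bmod N$ by a Euclid-type algorithm. We charge it one time unit, like a decryption. Choose $N>2^{b+1}n^2$, with both prime factors greater than $n$.

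After Step 1 of Algorithm 2, Lemma 1 gives $P_1$ all the $[y_j]$ and $[S_{jt}]$. For each $j$, it draws a uniform unit $\alpha$ modulo $N$ and sends $[\alpha y_j],[\alpha S_{j1}],\dots,[\alpha S_{jm}]$ to the leaf $P_n$. If the cluster is empty, these all decrypt to zero. Otherwise they decrypt to
$$\gamma\cdot(1,\;S_{j1}/y_j,\;\dots,\;S_{jm}/y_j)\pmod N,$$
where $\gamma=\alpha y_j$ is a uniform unit. Party $P_n$ divides by $\gamma$, reconstructs the mean and broadcasts it, or broadcasts $C_j$ if the cluster is empty. The total time is $O(mk+\log n)$.

The view of $P_n$ can be sampled from the exact means and the list of empty clusters. The other parties are simulated as before. Note, however, that the reduced denominators of an exact mean divide the cluster size. Any protocol that announces exact means discloses this much, which is why Theorem 3.2 rounds them.

## IV. Conclusion

Both bounds of [14] follow from one pipelined tree whose leaves hold the key, together with one operation on ciphertexts, halving. The round robin schedule, the zero-sum masks, the second tree and the grouping of parties are not needed. As in [14], privacy rests on the absence of collusion: an inner party and a leaf could together decrypt partial sums. It would be interesting to find an equally short protocol with the same running times that tolerates such coalitions.
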